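# Pareto Optimality in Adaptive Combinatorial Experimental Design: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xie, Cao and Xu (2026) study the trade-off between regret and gap estimation in combinatorial bandits. They state that a design is Pareto optimal exactly when its error times the square root of its regret is $\tilde O(1)$, and that their algorithms `MixCombKL` and `MixCombUCB` are Pareto optimal. We give a short, self-contained proof of this criterion, under the constant-gap assumption made in their proof. We also prove the optimality of `MixCombUCB` over its whole stated range. The claim for `MixCombKL` is false as stated: the algorithm has linear regret on an instance with three base arms. We change its update step and prove the claim for the corrected algorithm, again over the whole stated range.

## 1 Introduction

In a combinatorial bandit, a learner repeatedly plays a feasible set of base arms and earns the sum of their rewards. Estimating reward gaps requires playing inferior sets, which costs regret. Xie, Cao and Xu (2026), cited below as XCX, ask which designs balance these goals optimally. Their main theorem (Theorem 5.6) asserts that two algorithms, which force exploration at rate $t^{-\alpha}$, are Pareto optimal. It rests on a criterion for optimality (their Theorems 5.1 and 5.2). This paper makes two contributions.

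1. **A Short Proof.** Appendices A–C prove the criterion and the main theorem, corrected as in item 2, using only the textbook facts in Appendix E.
   - A second-moment calculation replaces both martingale Bernstein arguments.
   - One integral replaces the infinite cascade of events and the numerical optimization in the semi-bandit analysis.
   - The full-bandit analysis needs no KL projection or decomposition step.
   - One lower bound, with a single random base arm, covers both feedback models, both kinds of gaps and any number of arms. We do not invoke the $K$-armed criterion.

2. **A Necessary Correction.** `MixCombKL` as defined in XCX fails to be Pareto optimal for every $\alpha\in(0,\frac12]$, so that clause cannot be proved unchanged. We prove it with the multiplicative update applied to super arms instead of base arms. The counterexample is in Appendix D and is not used in the proof.

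## 2 Related Literature

The criterion originates with Simchi-Levi and Wang (2025) for $K$-armed bandits. From their approach, as used in XCX, we keep the two-point test, the choice of the instance with the largest error, and the deduction of sufficiency from a lower bound. We add an embedding into an arbitrary family of super arms that keeps the regret bounded away from zero. Designs that reserve rounds for estimation appear in Zhang and Wang (2025) and Zuo and Qin (2025). The preprint arXiv:2612.06557 uses related two-point bounds for confidence intervals.

Our two regret arguments use known techniques. The full-bandit one is the exponential-weights analysis of Dani et al. (2007) and Cesa-Bianchi and Lugosi (2012). The semi-bandit one is the reverse amortization of Wang and Chen (2017), whereas XCX follow Kveton et al. (2015).

`MixCombKL` is built on `CombEXP` (Combes et al., 2015), and our counterexample also contradicts the $O(\sqrt n)$ regret bound stated for that algorithm. It does not affect the $O(n^{2/3})$ bound of Braun and Pokutta (2016), who use a smaller step size. Kontogiannis et al. (2026) identify a different problem with `CombEXP`, in its mixing step.

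## 3 Problem Formulation

### 3.1 Models

Fix a family $\mathcal M$ of nonempty super arms covering $[d]$, with indicator vectors $\theta_M$. Let $L$ be the span of these vectors and $u_i$ the $i$-th unit vector. The rewards $w_t\in[0,1]^d$ are i.i.d. with law $\nu$ and mean $\mu$. In round $t\le n$ the learner plays $M(t)\in\mathcal M$.

- Under *full-bandit feedback*, all super arms have size $m$, and the learner sees $Y_t=\theta_{M(t)}^\top w_t$.
- Under *semi-bandit feedback*, sizes are at most $m$, and the learner sees $w_t(e)$ for each $e\in M(t)$.

We assume that $\mathcal M$ has at least two inclusion-maximal members. For equal sizes this only says $|\mathcal M|\ge2$. The remaining case has no trade-off and is treated in Appendix C.3.

Let $M^*$ be an optimal super arm and $\Delta_M=(\theta_{M^*}-\theta_M)^\top\mu$. The quantities to estimate are $v^\top\mu$, where the *target* $v$ ranges over one of two sets:

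- *Super-arm gaps:* $v=\theta_M-\theta_{M'}$ for distinct $M,M'\in\mathcal M$.
- *Base-arm gaps:* $v=u_i-u_j$ for distinct $i,j\in\mathcal A_{ad}$, where $|\mathcal A_{ad}|\ge2$. Here $\mathcal A_{ad}=\{i:u_i\in L\}$ under full-bandit feedback and $\mathcal A_{ad}=[d]$ under semi-bandit feedback.

All results hold for either set. A *design* is a policy together with estimators $\hat\Delta_v$, for each horizon $n$. Its regret and error are
$$\mathcal R_\nu=\mathbb E\sum_{t\le n}\Delta_{M(t)},\qquad \mathcal E_\nu=\max_v\mathbb E|\hat\Delta_v-v^\top\mu|.$$
Admissible designs have $\sup_{n,\nu}\mathcal E_\nu<\infty$. Clipping the estimates to $[-m,m]$ ensures this and never increases the error.

The instance class $\mathcal V_0$ is either the class of all laws or a *large-gap class*. The latter consists of the laws whose positive gaps $\Delta_M$ are all at least a fixed $g\in(0,\frac14]$.

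### 3.2 Pareto Optimality

As in XCX, rates are compared up to constants and logarithms. Write $a\preceq b$ if $a_n\le Cb_n\log^kn$ for some $C,k$ and all large $n$. The relation is *strict* if $b\preceq a$ fails.

Definition 3.1 of XCX leaves the instance unquantified. We spell out the comparison used in their proof (their Appendix E.3).

**Definition 3.1.** A design with performance $(\mathcal R',\mathcal E')$ *dominates* one with performance $(\mathcal R,\mathcal E)$ if, for every sequence $\nu'_n\in\mathcal V_0$, some sequence $\nu_n\in\mathcal V_0$ satisfies
$$\mathcal R'_{\nu_n'}\preceq\mathcal R_{\nu_n},\qquad \mathcal E'_{\nu_n'}\preceq\mathcal E_{\nu_n},$$
with at least one relation strict. A design is *Pareto optimal* if no design dominates it.

XCX also give a minimax formulation, which compares the worst-case values $\bar{\mathcal R}=\sup_{\nu\in\mathcal V_0}\mathcal R_\nu$ and $\bar{\mathcal E}=\sup_{\nu\in\mathcal V_0}\mathcal E_\nu$. Proposition 5.4 covers that reading.

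## 4 Algorithms and Theory

Put $S_\alpha=\sum_{t\le n}t^{-\alpha}$. For $\alpha\in[0,1]$ we have $S_\alpha\le n^{1-\alpha}(1+\log n)$.

### 4.1 Full-Bandit Feedback

For a law $p$ on $\mathcal M$, let $\Sigma_p=\sum_Mp(M)\theta_M\theta_M^\top$. Let $P_0$ be the uniform law and $\lambda$ the least nonzero eigenvalue of $\Sigma_{P_0}$. Set
$$\eta=\sqrt{\frac{\log|\mathcal M|}{nm^2(2d+m/\lambda)}},\qquad \gamma=\min\Big\{\frac12,\frac{\eta m^2}{\lambda}\Big\}.$$

**Algorithm 1 (corrected `MixCombKL`).** In round $t$:

1. Draw an independent $U_t\sim\mathrm{Bernoulli}(1/(2t^\alpha))$. Let $p=P_0$ if $U_t=1$, and $p=(1-\gamma)P_{t-1}+\gamma P_0$ otherwise.
2. Play $M(t)\sim p$ and set $\tilde w_t=Y_t\Sigma_p^+\theta_{M(t)}$.
3. Set $P_t(M)\propto P_{t-1}(M)\exp\big(\eta(1-U_t)\theta_M^\top\tilde w_t\big)$.

Output $\hat\Delta_v=\frac1n\sum_t2t^\alpha U_t\,v^\top\tilde w_t$.

The forced exploration and the estimator are those of XCX, with $\Sigma_{P_0}$ used in forced rounds as in their Appendix C.1. Only the update and its tuning differ.

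**Theorem 4.1.** Algorithm 1 satisfies $\mathbb E|\hat\Delta_v-v^\top\mu|\le m\|v\|_2\sqrt{2n^{\alpha-1}/\lambda}$ for every target $v$, and
$$\mathcal R_\nu\le2m\sqrt{n(2d+m/\lambda)\log|\mathcal M|}+\tfrac m2S_\alpha.$$

The original algorithm keeps a vector $x\in\mathrm{conv}\{\theta_M\}$ in place of $P_t$, starting from the mean $x^0$ of $\theta_M$ under $P_0$. When $U_t=0$, it samples from a law with mean $(1-\gamma)x+\gamma x^0$. It then multiplies each $x_e$ by $e^{\eta\tilde w_t(e)}$ and projects back in KL divergence. Its parameters satisfy $\gamma=\Theta(n^{-1/2})$ and $\eta=\gamma\lambda m^{-3/2}$.

**Proposition 4.2.** Let $\mathcal M$ consist of the two-element subsets of $\{1,2,3\}$. On the constant rewards $w=(\frac12,\frac34,1)$, the original `MixCombKL` has regret $\Omega(n)$. For this $\mathcal M$ it is not Pareto optimal for any $\alpha\in(0,\frac12]$.

### 4.2 Semi-Bandit Feedback

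Here the algorithm of XCX needs no change.

**Algorithm 2 (`MixCombUCB`).** A deterministic initialization of at most $d$ rounds records, for each $e$, one observation and a super arm $M_e\ni e$. Let $T_t(e)$ and $\hat w_t(e)$ be the number and the mean of the observations of $e$ recorded through round $t$. In each later round $t$:

1. With probability $t^{-\alpha}$, play $M_e$ for a uniformly random $e\in[d]$.
2. Otherwise, play a maximizer of $\sum_{e\in M}\big(\hat w_{t-1}(e)+c_t(e)\big)$, where $c_t(e)=\sqrt{2\log(t-1)/T_{t-1}(e)}$.

Let $\pi_t(e)$ be the probability, given the past, that $e\in M(t)$. Output $\hat\Delta_v=v^\top\hat\mu$, where $\hat\mu(e)=\frac1n\sum_tw_t(e)\mathbb I\{e\in M(t)\}/\pi_t(e)$ and the sum omits the initialization.

**Theorem 4.3.** For $n\ge d$, Algorithm 2 satisfies $\mathbb E|\hat\Delta_v-v^\top\mu|\le2\|v\|_1\sqrt{dn^{\alpha-1}}$. For every $\epsilon>0$,
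$$\mathcal R_\nu\le\frac{32md\log n}{\epsilon}+\epsilon n+4md+mS_\alpha.$$
The term $\epsilon n$ can be dropped if all positive gaps are at least $\epsilon$. In general, optimizing $\epsilon$ bounds the first two terms by $12\sqrt{mdn\log n}$.

## 5 Pareto Optimality Conditions

The results of this section hold under either feedback model.

**Lemma 5.1.** For every design and every $n$, there is an instance $\nu$, with all positive gaps at least $\frac14$, such that $\mathcal E_\nu\sqrt{\mathcal R_\nu}\ge\frac1{100}$.

**Theorem 5.2 (criterion).** The condition
$$\sup_{\nu\in\mathcal V_0}\mathcal E_\nu\sqrt{\mathcal R_\nu}=\tilde O(1)\tag{1}$$
is sufficient for Pareto optimality on either instance class. On a large-gap class it is also necessary.

XCX assume gaps of constant order throughout $\mathcal V_0$ in their proof of the criterion (their Appendix E.2). Appendix D.2 shows that necessity fails without this assumption.

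**Theorem 5.3 (main theorem).** Algorithms 1 and 2 are Pareto optimal for every $\alpha\in[0,\frac12]$. On a large-gap class, Algorithm 2 is Pareto optimal for every $\alpha\in[0,1]$.

**Proposition 5.4.** Compare designs by $(\bar{\mathcal R},\bar{\mathcal E})$ instead. On either instance class, a design is then undominated if and only if $\bar{\mathcal E}\sqrt{\bar{\mathcal R}}=\tilde O(1)$. Theorem 5.3 holds in this sense too.

## 6 Rates under the Two Feedback Structures

The shorter argument also improves the bounds on expected error. The table gives the coefficient of $\sqrt{n^{\alpha-1}}$ when $\lambda^{-1}=O(d/m)$, the regime of Table 1 in XCX.

| Feedback and targets | XCX | This paper |
|---|---|---|
| Full-bandit, super arms | $\tilde O(\sqrt{md^3})$ | $O(m\sqrt d)$ |
| Full-bandit, base arms | $\tilde O(\sqrt{d^3})$ | $O(\sqrt{md})$ |
| Semi-bandit, super arms | $\tilde O(md)$ | $O(m\sqrt d)$ |
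| Semi-bandit, base arms | $\tilde O(d)$ | $O(\sqrt d)$ |

## 7 Conclusion

Pareto optimality follows from a variance bound, two short regret bounds and one two-point test. It involves only expected error, so the tail bounds of XCX are not needed. The corrected full-bandit update keeps one weight per super arm, and we do not claim that it runs in polynomial time for every family $\mathcal M$.

## References

- G. Braun and S. Pokutta (2016). An efficient high-probability algorithm for linear bandits. arXiv:1610.02072.
- N. Cesa-Bianchi and G. Lugosi (2012). Combinatorial bandits. *J. Comput. Syst. Sci.* 78(5), 1404–1422.
- R. Combes, M. S. Talebi, A. Proutiere and M. Lelarge (2015). Combinatorial bandits revisited. *NeurIPS*.
- V. Dani, T. Hayes and S. Kakade (2007). The price of bandit information for online optimization. *NeurIPS*.
- A. Kontogiannis, V. Pollatos, P. Mertikopoulos and I. Panageas (2026). Efficient swap regret minimization in combinatorial bandits. arXiv:2602.02087.
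- B. Kveton, Z. Wen, A. Ashkan and C. Szepesvári (2015). Tight regret bounds for stochastic combinatorial semi-bandits. *AISTATS*.
- T. Lattimore and C. Szepesvári (2020). *Bandit Algorithms*. Cambridge University Press.
- D. Simchi-Levi and C. Wang (2025). Multi-armed bandit experimental design: Online decision-making and adaptive inference. *Management Science* 71(6), 4828–4846.
- Q. Wang and W. Chen (2017). Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications. arXiv:1703.01610.
- H. Xie, J. Cao and K. Xu (2026). Adaptive combinatorial experimental design: Pareto optimality for decision-making and inference. arXiv:2602.24231.
- Z. Zhang and Z. Wang (2025). Online experimental design with estimation-regret trade-off under network interference. arXiv:2412.03727.
- J. Zuo and H. Qin (2025). The revenue cost of inference in online assortment optimization. arXiv:2501.19277, revised version.
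- *Optimal regret-inference tradeoffs in bandits: A geometric characterization* (2026). arXiv:2612.06557.

## Appendix A: Analysis of Algorithm 1

All our upper bounds on error use one fact. If $Z_1,\dots,Z_N$ each have mean $z$ given the past, and $\mathbb EZ_t^2\le B$, then the differences $Z_t-z$ are orthogonal, so
$$\mathbb E\Big|\sum_{t\le N}(Z_t-z)\Big|\le\sqrt{NB}.\tag{2}$$

### Proof of Theorem 4.1

The sampling law satisfies $p\ge\gamma P_0$. Hence $\Sigma_p$ has range $L$ and $\|\Sigma_p^+\|\le1/(\gamma\lambda)$. Given the past and $U_t$, every $v\in L$ satisfies
$$\mathbb E[v^\top\tilde w_t]=v^\top\Sigma_p^+\Sigma_p\mu=v^\top\mu,\qquad \mathbb E[(v^\top\tilde w_t)^2]\le m^2v^\top\Sigma_p^+v.\tag{3}$$

*Error.* By (3), inequality (2) applies to $Z_t=2t^\alpha U_tv^\top\tilde w_t$ with $B=2n^\alpha m^2\|v\|_2^2/\lambda$. Divide by $n$.

*Regret.* If $\eta m^2/\lambda>\frac12$, the stated bound exceeds $mn$ and is trivial. Otherwise $\gamma=\eta m^2/\lambda$, so $g_t(M)=(1-U_t)\theta_M^\top\tilde w_t$ satisfies $|\eta g_t|\le1$. Since $e^z\le1+z+z^2$ on $[-1,1]$,
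$$\eta\sum_tg_t(M^*)-\log|\mathcal M|\le\log\big\langle P_0,e^{\eta\sum_tg_t}\big\rangle=\sum_t\log\langle P_{t-1},e^{\eta g_t}\rangle\le\sum_t\langle P_{t-1},\eta g_t+\eta^2g_t^2\rangle.$$
When $U_t=0$ we have $P_{t-1}\le2p$. As $\operatorname{tr}(\Sigma_p^+\Sigma_p)\le d$, (3) gives $\mathbb E\langle P_{t-1},g_t^2\rangle\le2m^2d$. Taking expectations,
$$\mathbb E\sum_t(1-U_t)\sum_MP_{t-1}(M)\Delta_M\le\frac{\log|\mathcal M|}\eta+2\eta m^2dn.$$
Mixing with $P_0$ adds at most $\gamma mn$ to the regret, and forced rounds add at most $mS_\alpha/2$. Substituting $\eta$ and $\gamma$ gives the bound. ∎

## Appendix B: Analysis of Algorithm 2

### Proof of Theorem 4.3

*Error.* Since $\pi_t(e)\ge1/(dt^\alpha)$, inequality (2) applies to the summands of $\hat\mu(e)$ with $B=dn^\alpha$. Omitting the initialization adds a bias of at most $d/n\le\sqrt{dn^{\alpha-1}}$. Sum over $e$ with weights $|v_e|$.

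*Regret.* Call round $t$ *bad* if $|\hat w_{t-1}(e)-\mu(e)|>c_t(e)$ for some $e$. Successive observations of $e$ are i.i.d., because $M(t)$ is chosen independently of $w_t$. By Hoeffding's inequality and a union bound over $e$ and $T_{t-1}(e)$, round $t$ is bad with probability at most $2d(t-1)^{-3}$. So bad rounds cost at most $3md$ in expectation. The initialization costs at most $md$, and forced rounds at most $mS_\alpha$. Rounds with $\Delta_{M(t)}<\epsilon$ cost at most $\epsilon n$, and nothing if all positive gaps are at least $\epsilon$.

In any other round, the index of $M(t)$ is at least that of $M^*$, which is at least $\theta_{M^*}^\top\mu$. Thus $\epsilon\le\Delta_{M(t)}\le2\sum_{e\in M(t)}c_t(e)$, and
$$\Delta_{M(t)}\le2\Delta_{M(t)}-\epsilon\le\sum_{e\in M(t)}\Big(\sqrt{\frac{32\log n}{T_{t-1}(e)}}-\frac\epsilon m\Big)_+.$$
Each pair $(e,T_{t-1}(e))$ with $e\in M(t)$ occurs at most once. These rounds therefore cost at most
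$$d\int_0^\infty\Big(\sqrt{\frac{32\log n}s}-\frac\epsilon m\Big)_+ds=\frac{32md\log n}\epsilon.\qquad∎$$

## Appendix C: Analysis of Pareto Optimality

### C.1 Proof of Lemma 5.1

*Step 1: there are two distinct maximal super arms, each omitting a base arm on which some target has coefficient $\pm1$.* For super-arm gaps, or under semi-bandit feedback, any two maximal super arms will do.

For base-arm gaps under full-bandit feedback, write a target as $u_i-u_j=\sum_Mc_M\theta_M$. Summing coordinates gives $\sum_Mc_M=0$. Hence $\sum_{M\not\ni i}c_M=-1$ and $\sum_{M\not\ni j}c_M=1$. Take one super arm omitting $i$ with $c_M<0$ and one omitting $j$ with $c_M>0$. Both are maximal because all sizes are equal.

*Step 2: the instances.* One of these two super arms, say $A$, is played in round 1 with probability at most $\frac12$. Fix $e\notin A$ and a target $v$ with $|v_e|=1$. For $p\in[\frac14,\frac34]$, let $\nu_p$ give reward 1 on $A$, a $\mathrm{Bernoulli}(p)$ reward on $e$, and 0 elsewhere.

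Every other super arm misses an element of $A$, so its gap is at least $1-p\ge\frac14$. If $N_e$ counts the rounds with $e\in M(t)$, it follows that
$$\mathcal R_{\nu_p}\ge\tfrac18,\qquad \mathbb E_pN_e\le4\mathcal R_{\nu_p}.$$

*Step 3: the test.* The error $\mathbb E_p|\hat\Delta_v-v^\top\mu_p|$ is continuous in $p$, as one sees by conditioning on the $n$ Bernoulli rewards. Let $p$ maximize it, with value $\varepsilon$. If $\varepsilon\ge\frac1{32}$, then $\varepsilon\sqrt{\mathcal R_{\nu_p}}\ge1/(32\sqrt8)>\frac1{100}$.

Otherwise take $h\in(\varepsilon,\frac1{32}]$ and choose $p'\in[\frac14,\frac34]$ with $|p-p'|=8h$. By Markov's inequality, the event $|\hat\Delta_v-v^\top\mu_p|<4h$ has probability at least $\frac34$ under $p$ and at most $\frac14$ under $p'$. Under either feedback model, a round reveals one Bernoulli sample if $e\in M(t)$, and nothing about $p$ otherwise. Pinsker's inequality and the chain rule give
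$$\tfrac12\le\mathrm{KL}(\mathbb P_p,\mathbb P_{p'})=\mathbb E_p[N_e]\,\mathrm{kl}(p,p')\le4\mathcal R_{\nu_p}\cdot\tfrac{16}3(8h)^2.$$
Letting $h\downarrow\varepsilon$ yields $\varepsilon^2\mathcal R_{\nu_p}\ge3/8192>10^{-4}$. ∎

### C.2 Proof of Theorem 5.2

*Sufficiency.* Assume (1). For a competing design, Lemma 5.1 supplies instances on which its regret and error satisfy $E'\sqrt{R'}\ge\frac1{100}$. Suppose $R'\preceq R$ and $E'\preceq E$, where $(R,E)$ is the performance of our design along some sequence of instances. Then
$$E\preceq R^{-1/2}\preceq R'^{-1/2}\preceq E',\qquad R\preceq E^{-2}\preceq E'^{-2}\preceq R'.\tag{4}$$
So neither relation is strict.

*Necessity.* Suppose (1) fails. Choose $\nu_n$ attaining at least half the supremum, with regret $R_n$ and error $E_n$. Lemma 5.1 gives $E_n\sqrt{R_n}\ge\frac1{200}$. Since $E_n$ is bounded, $R_n$ is bounded away from zero. Hence $N=\min\{n,\lceil R_n+\log^2n\rceil\}$ satisfies $R_n/m\le N\preceq R_n$.

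Play uniformly for $N$ rounds. Let $\bar z$ be the average of the vectors $Y_t\Sigma_{P_0}^+\theta_{M(t)}$. Under semi-bandit feedback, average instead the vectors with coordinates $w_t(e)\mathbb I\{e\in M(t)\}/P_0(e\in M)$. These vectors are i.i.d. and bounded, and they are unbiased along every target and every $\theta_M$. Report $v^\top\bar z$, and play a maximizer of $\theta_M^\top\bar z$ in all remaining rounds.

On a large-gap class, Hoeffding's inequality shows that this maximizer is suboptimal with probability at most $|\mathcal M|e^{-cN}$, for a constant $c>0$. If any rounds remain, then $N\ge\log^2n$. Together with (2), this gives, uniformly over the class,
$$\mathcal R'\le mN+O(1)\preceq R_n,\qquad \mathcal E'=O(N^{-1/2})\preceq R_n^{-1/2}\preceq E_n.$$
The last relation is strict because (1) fails. So the new design dominates. ∎

### C.3 Proof of Theorem 5.3

In each stated range, Theorems 4.1 and 4.3 give $\bar{\mathcal E}\preceq n^{(\alpha-1)/2}$ and $\bar{\mathcal R}\preceq n^{1-\alpha}$. For $\alpha>\frac12$, take $\epsilon=g$ in Theorem 4.3. Thus $\bar{\mathcal E}\sqrt{\bar{\mathcal R}}\preceq1$, and Theorem 5.2 applies. ∎

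*Remark.* If a semi-bandit family has only one maximal member, that member is $[d]$. With ties broken toward larger sets, Algorithm 2 always plays it, with zero regret and error $O(n^{-1/2})$. Give a $\mathrm{Bernoulli}(p)$ reward to an arm $e$ with $|v_e|=1$, and reward 1 to all others. Step 3 with $N_e\le n$ shows that every design has error $\Omega(n^{-1/2})$ on some such instance. So Algorithm 2 is Pareto optimal here too.

### C.4 Proof of Proposition 5.4

Sufficiency is (4) applied to worst-case values, and C.3 verifies the condition for both algorithms.

For necessity, replace the last $\lceil\bar{\mathcal R}/m\rceil$ rounds of the given policy by uniform sampling, and estimate from those rounds as in C.2. Since $\bar{\mathcal R}\ge\frac18$, the regret remains $O(\bar{\mathcal R})$. The error is $O(\bar{\mathcal R}^{-1/2})$, which is $O(\bar{\mathcal E})$ by Lemma 5.1. An undominated design must therefore have $\bar{\mathcal E}\preceq\bar{\mathcal R}^{-1/2}$. ∎

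## Appendix D: Counterexamples

### D.1 Proof of Proposition 4.2

The regret proof in XCX (their Appendix C.2) equates the expectations of $\sum_e\theta_M(e)\tilde w_t(e)^2$ and $(\theta_M^\top\tilde w_t)^2$, which ignores the cross terms. We show that its conclusion also fails.

*The update.* Let $A_k=[3]\setminus\{k\}$, with rewards $(r_1,r_2,r_3)=(\frac74,\frac32,\frac54)$. Here $\lambda=\frac13$, so $\gamma/3=2\sqrt2\,\eta$. The state is $x\in(0,1]^3$ with $\sum_ix_i=2$. When $U_t=0$, the sampling law is uniquely determined: $A_k$ has probability $p_k=(1-\gamma)(1-x_k)+\gamma/3$.

Since $\theta_{A_j}^\top(\frac12\mathbf 1-u_k)=\mathbb I\{j=k\}$, playing $A_k$ gives $\tilde w_t=(r_k/p_k)(\frac12\mathbf 1-u_k)$. Put $s_k=\eta r_k/p_k$. Up to a common factor, the multiplicative step gives $y_k=x_ke^{-s_k}$ and $y_i=x_i$ for $i\ne k$. By the KKT conditions, the projection is
$$x_i^+=\min\{1,\kappa y_i\},$$
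where $\kappa\in[1,e^{s_k}]$ makes the sum equal to 2. Consequently:

- Each $\log x_i$ moves by at most $s_k$, and only $x_k$ can decrease.
- We have $p_ks_k=\eta r_k$ and $s_k\le r_k/(2\sqrt2)<\log2$.
- If $x_k=1$, then $s_k=r_k/(2\sqrt2)>0.4$.

*A potential.* If $x_2,x_3<1$, let $H(x)$ be $2+\log(x_2/x_3)$ clipped to $[0,4]$. Otherwise let $H(x)=0$. We bound the expected change of $\Psi=-\log x_1+8H\ge0$ in a round with $U_t=0$.

*Case 1: $x_1\le\frac1{20}$ and $x_2,x_3<1$.* Then $x_2,x_3\ge\frac{19}{20}$, so clipping is inactive and $H(x^+)\le2+\log(y_2/y_3)$. The drift is at most $\eta r_1+8\eta(r_3-r_2)=-\eta/4$.

*Case 2: $x_1=\delta\le\frac1{20}$, $x_i=1-\delta$ and $x_j=1$, where $\{i,j\}=\{2,3\}$.* Playing $A_1$ or $A_i$ keeps $x_j^+=1$. Playing $A_j$ gives $x_i^+=1$, because $e^{-s_j}\le1-2\delta$. So $H$ stays zero. After $A_i$ and $A_j$, respectively,
$$x_1^+=\frac{\delta}{\delta+(1-\delta)e^{-s_i}},\qquad x_1^+=\frac\delta{\delta+e^{-s_j}}.$$
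Thus $\log x_1$ rises by at least $s_i-\delta(e^{s_i}-1)\ge\frac34s_i$ in the first case, and by at least $s_j-2\delta\ge\frac34s_j$ in the second. The drift is at most $\eta r_1-\frac34\eta(r_2+r_3)<-\eta/4$.

*Case 3: $x_1>\frac1{20}$.* Here $\Psi$ rises by at most $17s_k$, plus at most 32 if $x_k=1$. The latter event has probability at most $\gamma/3<3\eta$. The drift is at most $17\cdot\frac92\eta+96\eta<173\eta$.

In all cases the drift is at most $\eta(3500x_1-\frac14)$. Initially $\Psi<17$, and at least $n/2$ rounds have $U_t=0$ in expectation. Writing $x(t)$ for the state before round $t$, we obtain
$$\mathbb E\sum_{t:U_t=0}x_1(t)\ge\frac{n/8-17/\eta}{3500}=\Omega(n),$$
because $1/\eta=O(\sqrt n)$. Each such round has expected regret at least $(p_2+p_3)/4\ge(1-\gamma)x_1(t)/4$. The regret is therefore $\Omega(n)$. The same proof applies with $U_t\equiv0$, which is `CombEXP`.

*Domination.* The vector $v=\theta_{A_1}-\theta_{A_2}=u_2-u_1$ is a target of both kinds. The summands $2t^\alpha U_tv^\top\tilde w_t$ are independent, of size $O(n^\alpha)$ and of variance $\Theta(t^\alpha)$. Their centered sum $D$ has $\mathbb ED^2=\Theta(n^{1+\alpha})$ and
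$$\mathbb ED^4\le3(\mathbb ED^2)^2+O(n^{2\alpha})\,\mathbb ED^2=O\big((\mathbb ED^2)^2\big).$$
Hölder's inequality gives $\mathbb E|D|\ge(\mathbb ED^2)^{3/2}/(\mathbb ED^4)^{1/2}$, so the error is $\Omega(n^{(\alpha-1)/2})$. Uniform sampling has regret $O(n)$ and error $O(n^{-1/2})$ on every instance. For $\alpha>0$ it dominates, both under Definition 3.1 and in the worst-case comparison. ∎

### D.2 Necessity in Theorem 5.2 requires large gaps

Take $\mathcal M=\{\{1\},\{2\}\}$ and the class of all laws. Run Algorithm 2 with $\alpha=\frac34$, but always report 0. The error then equals the absolute gap $\Delta$. At $\Delta=1$, forced rounds cost $\Omega(n^{1/4})$, so (1) fails. By Theorem 4.3, along any sequence of instances,
$$\mathcal R\preceq\sqrt n,\qquad\text{and}\qquad \sqrt n\preceq\mathcal R\ \text{ implies }\ \mathcal E=\Delta\preceq n^{-1/2}.\tag{5}$$

Now take any competing design. Let $w(2)=\frac12$ and $w(1)\sim\mathrm{Bernoulli}(\frac12+x)$, where $x\in\{0,\pm h,\pm2h\}$ and $h=1/(30\sqrt n)$. By Pinsker's inequality, each law of the history is within total variation $\frac1{10}$ of the law at $x=0$.

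At $x=0$, some arm is played at least $n/2$ times in expectation. Both instances in which that arm is suboptimal have regret at least $0.4nh$. Their gaps differ by $h$ and their laws are within total variation $\frac15$, so their errors sum to at least $0.8h$.

The competitor therefore has instances with regret $\Omega(\sqrt n)$ and error $\Omega(n^{-1/2})$. By (5), these cannot satisfy Definition 3.1 with a strict relation. So our design is Pareto optimal although it violates (1). ∎

## Appendix E: Standard Results Used

**Hoeffding's inequality.** The mean of $N$ i.i.d. variables with values in an interval of length $b$ exceeds its expectation by at least $a>0$ with probability at most $e^{-2Na^2/b^2}$.

**Pinsker's inequality.** For every event $G$, $\mathrm{KL}(\mathbb P,\mathbb Q)\ge2(\mathbb P(G)-\mathbb Q(G))^2$.

**Chain rule** (Lattimore and Szepesvári, 2020, Lemma 15.1). Fix a policy. If action $M$ has observation laws $Q_M$ and $Q'_M$ in two instances, and is played $N_M$ times, then the laws of the history satisfy $\mathrm{KL}(\mathbb P,\mathbb P')=\sum_M\mathbb E[N_M]\,\mathrm{KL}(Q_M,Q'_M)$.

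**Bernoulli divergence.** The inequality $\log z\le z-1$ gives $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$.
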